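# Robust Gradient Explanation of Lipschitz Models: Uniform Noise Costs √log d

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging gradients over input noise makes explanations robust without retraining. For an $L$-Lipschitz model on Euclidean $\mathbb R^d$, Gaussian noise (SmoothGrad) gives an explanation whose Lipschitz constant does not depend on $d$. For uniform noise on $[-r,r]^d$ (UniGrad), the total variation argument of Tan & Tian (2023) gives $L\sqrt d/r$. We determine how far this bound can be improved: as $d\to\infty$, the worst-case constant is $(2/\sqrt\pi+o(1))\,L\sqrt{\log d}/r$. The upper bound extends to all noise with i.i.d. coordinates whose density has bounded variation, with the variation in place of $1/r$. When that density is log-concave, we determine the worst-case constant up to an absolute factor and characterize when it is dimension-free. Without independence, uniform noise on a convex body with well-conditioned covariance can cost $\sqrt d$. All results concern exact noise averages.

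## 1. Introduction

Gradient explanations can change sharply under small input perturbations (Ghorbani et al., 2019; Dombrowski et al., 2019). A common remedy is to average the gradient over noisy copies of the input. SmoothGrad uses Gaussian noise (Smilkov et al., 2017), and UniGrad uses uniform noise (Wang et al., 2020). Wang et al. observed that the relative robustness of the two methods changes with image size, and they left the role of the dimension for future work.

Tan & Tian (2023) study both methods as instances of kernel smoothing. For an $L$-Lipschitz model, they prove that SmoothGrad with noise level $\sigma$ is $\sqrt{2/\pi}\,L/\sigma$-Lipschitz. They treat general kernels through the total variation distance between a kernel and its translate. Applied to the directional derivatives of the model, their Theorem 4.3 and Appendix C.2 give the constant $L\sqrt d/r$ for UniGrad.

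A better estimate of that distance cannot remove the $\sqrt d$, because a diagonal shift much longer than $r/\sqrt d$ makes the two cubes almost disjoint. This leaves three questions. *(1) Can an explanation stay robust when the noise distributions barely overlap? (2) Which kernels are robust independently of the dimension? (3) Is UniGrad one of them?*

We answer the first question positively for i.i.d. noise, answer the second for log-concave i.i.d. noise, and answer the third negatively. Our contributions, all for Lipschitz models and Euclidean norms, are the following.

- If the noise coordinates are i.i.d. with a density of total variation $V$, the explanation is $LV(2\sqrt{\log d/\pi}+6)$-Lipschitz (Theorem 4.1). For UniGrad this replaces $\sqrt d$ by $\sqrt{\log d}$. An example shows that independence is needed (Proposition 4.2).
- For log-concave i.i.d. noise, we give a formula for the worst-case constant, up to an absolute factor. Convex models already attain it (Theorem 4.3).
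- For UniGrad, we construct models that match the upper bound, including its leading constant $2/\sqrt\pi$ (Theorem 5.1). For perturbations of a given length $\delta\le r$, both bounds hold with $\min\{d,r^2/\delta^2\}$ in place of $d$.

## 2. Related Work

**Robust Attribution.** Alvarez-Melis & Jaakkola (2018) measure the robustness of an explanation by its Lipschitz constant. Wang et al. (2020) bound this constant for SmoothGrad on bounded models and evaluate UniGrad empirically. Lin et al. (2023) analyze removal-based methods. The closest work to ours is Tan & Tian (2023), described above.

**Randomized Smoothing in Optimization.** For convex $L$-Lipschitz functions, Duchi et al. (2012) obtain gradient Lipschitz constants $L/\sigma$ for Gaussian noise and $L\sqrt d/r$ for a Euclidean ball of radius $r$. Their dimension-free bound for the cube measures inputs in $\ell_1$ and gradients in $\ell_\infty$, so it gives no dimension-free Euclidean bound. Yousefian et al. (2013) use local randomization to make non-Lipschitz vector fields Lipschitz. For the cube in Euclidean norm, we know of no earlier upper bound of order below $L\sqrt d/r$, and of no earlier lower bound that grows with $d$ for gradients of Lipschitz functions.

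**Limits of Certified Robustness.** Kumar et al. (2020), Blum et al. (2020) and Yang et al. (2020) prove dimension-dependent limits on smoothing arbitrary classifiers. Such a classifier can detect any region where two noise distributions differ. A gradient field is more constrained, and our upper bounds use this.

## 3. Preliminary

### 3.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for a scalar random variable $X$. Logarithms are natural unless a base is shown. The constant $C$ and the constants in $\mathcal O(\cdot)$ and $\asymp$ are absolute. The vector $\mathbf x^\uparrow$ lists the coordinates of $\mathbf x$ in increasing order.

For a probability density $\rho$ on $\mathbb R$, let $V=V(\rho)$ be the total mass of its distributional derivative. Then
$$\Big|\int g'\rho\Big|\le V\sup|g| \tag{1}$$
for every bounded $g$ with bounded continuous derivative. For unimodal $\rho$, we have $V=2\operatorname{ess\,sup}\rho$.

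### 3.2. Smoothed Gradient Explanation

Let $\mathbf Z$ have i.i.d. coordinates with density $\rho$. The explanation of a Lipschitz model $f:\mathbb R^d\to\mathbb R$ is
$$\phi(\mathbf x)=\mathbb E\,\nabla f(\mathbf x+\mathbf Z).$$
This is well defined because $f$ is differentiable almost everywhere.

**SmoothGrad:** $\rho$ is the $\mathcal N(0,\sigma^2)$ density, and $V=\sqrt{2/\pi}/\sigma$.

**UniGrad:** $\rho$ is uniform on $[-r,r]$, and $V=1/r$.

### 3.3. Definitions

**Definition 3.1 (Worst-case constants).** For $\delta>0$, let
$$K_d(\rho,\delta)=\sup\Big\{\frac{\|\phi(\mathbf x)-\phi(\mathbf x')\|}{\delta}:\ f\text{ is 1-Lipschitz},\ \|\mathbf x-\mathbf x'\|=\delta\Big\},$$
and let $K_d(\rho)=\sup_{\delta>0}K_d(\rho,\delta)$.

Subdividing a segment gives $K_d(\rho,\delta)\le K_d(\rho,\delta/n)$ for integers $n\ge1$. It also shows that, on $\mathbb R^d$, the $(\delta,L)$-Lipschitz condition of Tan & Tian is the usual Lipschitz condition. Thus $LK_d(\rho)$ is the best constant in a guarantee of their type for $L$-Lipschitz models.

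Models depending only on $x_1$ give
$$K_d(\rho)\ge\sup_{\delta>0}\frac1\delta\int|\rho(z-\delta)-\rho(z)|\,dz=V.$$
So $V<\infty$ is necessary for any guarantee. By the SmoothGrad bound of Tan & Tian, Gaussian noise has $K_d(\rho)=V$ for all $d$.

## 4. Robust Explanation Almost for Free

This section answers questions (1) and (2). All proofs are in Appendix A.

### 4.1. Robust Explanation for Independent Noise

**Theorem 4.1.** *Let $V<\infty$, $0<\delta\le1/V$ and $m=\min\{d,(V\delta)^{-2}\}$. Then*
$$K_d(\rho,\delta)\le V\Big(2\sqrt{\frac{\log m}{\pi}}+6\Big).$$
*In particular, $V\le K_d(\rho)\le V(2\sqrt{\log d/\pi}+6)$.*

**Connection with the total variation bound.** For $224\times224\times3$ images, the UniGrad guarantee improves from about $388L/r$ to less than $10L/r$. The theorem also applies where overlap gives no information. After a diagonal shift of length $r/100$, the two cubes share at most a fraction $e^{-\sqrt d/200}$ of their volume. The explanations still differ by less than $L/10$, in every dimension.

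The next example shows that convexity and a well-conditioned covariance cannot replace independence.

**Proposition 4.2.** *Let $d=2n+1$ with $n\ge1$. There is a convex body in $\mathbb R^d$ whose uniform distribution has covariance between $\mathbf I/16$ and $\mathbf I$, and a convex 1-Lipschitz model whose explanation under this noise has Lipschitz constant at least $\sqrt n/7$.*

### 4.2. Robust Explanation for Log-Concave Noise

Let $\rho$ be log-concave with distribution function $F$. The function $I(p)=\rho(F^{-1}(p))$ gives the height of the density at its $p$-quantile. Put
$$\eta_j^2=I(2^{-j})^2+I(1-2^{-j})^2 .$$

**Theorem 4.3.** *For every log-concave density $\rho$ and every $d\ge2$,*
$$K_d(\rho)\asymp\Big(V^2+\sum_{j=1}^{\lfloor\log_2d\rfloor}\eta_j^2\Big)^{1/2}.$$
*The same holds if the supremum in Definition 3.1 is restricted to convex models. In particular, $\sup_dK_d(\rho)<\infty$ if and only if $\sum_j\eta_j^2<\infty$.*

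**Connection with kernel choice.** For $\rho(z)\propto(1-z^2)_+^\alpha$ with fixed $\alpha>0$, the numbers $\eta_j$ decay like $2^{-j\alpha/(1+\alpha)}$. Every such tapered version of UniGrad is therefore dimension-free. Uniform and one-sided exponential noise both give $K_d\asymp V\sqrt{\log d}$.

Continuity of the density is not enough. The concave profile $I(p)=(2-\log\min\{p,1-p\})^{-1/2}$ defines, through $(F^{-1})'=1/I$, a continuous log-concave density for which $K_d$ grows like $\sqrt{\log\log d}$.

## 5. The Cost of Uniform Noise

We now turn to question (3). We first give the intuition, then a simple example, and then the sharp result.

### 5.1. Why the Cost Exists

On the square $[-1,1]^2$, the average of $\partial_1\partial_2f$ is
$$\tfrac14\big[f(1,1)-f(1,-1)-f(-1,1)+f(-1,-1)\big].$$
Mixed derivatives of the smoothed model thus read the model at corners. A classical fact about capacity in the plane is that a function with bounded mean squared gradient can be of order $\sqrt{\log(1/\varepsilon)}$ on a corner of size $\varepsilon$.

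A Lipschitz function of two variables cannot behave this way. In $d$ dimensions, however, a typical noise vector has coordinates at every scale of distance from the boundary between $1/d$ and $1$. A Lipschitz model can divide its gradient among these $\log d$ scales.

### 5.2. An Illustrative Example

Let $r=1$ and $d\ge4$. Let $T_k(\mathbf x)$ be the sum of the $k$ largest coordinates of $\mathbf x$. Fix a convex function $\psi$ with $\psi'(t)=\min\{1,(t+1)_+/2\}$, and consider
$$f(\mathbf x)=\sum_{k}\frac{9k}{d}\,\psi\Big(\frac{T_k(\mathbf x)-\mathbb ET_k(\mathbf Z)}{h_k}\Big), \tag{2}$$
where $k$ runs over the powers of two in $[1,d/2]$ and $h_k=18k^{3/2}/d$.

After smoothing, each term contributes at least a constant to the second derivative along the diagonal, for a total of order $\log d$. The gradients of terms at distant scales are almost orthogonal, so $f$ is only $\mathcal O(\sqrt{\log d})$-Lipschitz. This gives a lower bound of order $\sqrt{\log d}$, which Appendix A.3 proves.

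### 5.3. Theoretical Analysis

To obtain the exact leading constant, we replace (2) by a truncated quadratic form in the sorted input.

**Theorem 5.1.** *Let $\rho$ be uniform on $[-r,r]$, let $0<\delta\le r$, and let $m=\min\{d,r^2/\delta^2\}$. Then*
$$2\sqrt{\frac{\log m}{\pi}}-C(1+\log m)^{1/6}\ \le\ rK_d(\rho,\delta)\ \le\ 2\sqrt{\frac{\log m}{\pi}}+6 .$$
*In particular, as $d\to\infty$,*
$$K_d(\rho)=\Big(\frac2{\sqrt\pi}+o(1)\Big)\frac{\sqrt{\log d}}{r}.$$

So the leading term of Theorem 4.1 cannot be improved. Among densities with a given $V$, the uniform density is asymptotically the least robust.

**Remark 5.2.** Uniform noise has variance $r^2/3$ per coordinate. To match the worst-case guarantee of SmoothGrad, UniGrad therefore needs $(\frac23+o(1))\log d$ times as much noise variance. The lower bound also holds for bounded models when the bound is unrestricted, because the model can be clipped without changing it on the two cubes involved.

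## 6. Conclusion

For Lipschitz models in Euclidean norm, the factor $\sqrt d$ in the UniGrad guarantee can be lowered to $(2/\sqrt\pi+o(1))\sqrt{\log d}$ and no further. No i.i.d. noise with the same density variation is asymptotically worse, and a power-law taper removes the growth. These are worst-case results for exact averages. They do not address Monte Carlo error or which models arise from training. It remains open to characterize the dimension-free densities beyond the log-concave class.

## References

Alvarez-Melis, D. and Jaakkola, T. S. On the robustness of interpretability methods. arXiv:1806.08049, 2018.

Ambrosio, L., Fusco, N., and Pallara, D. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

Blum, A., Dick, T., Manoj, N., and Zhang, H. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. arXiv:2002.03517, 2020.

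Bobkov, S. Extremal properties of half-spaces for log-concave distributions. *Annals of Probability*, 24, 1996.

Bobkov, S. and Ledoux, M. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probability Theory and Related Fields*, 107, 1997.

Boucheron, S. and Thomas, M. Concentration inequalities for order statistics. *Electronic Communications in Probability*, 17, 2012.

Dombrowski, A.-K., Alber, M., Anders, C., Ackermann, M., Müller, K.-R., and Kessel, P. Explanations can be manipulated and geometry is to blame. *NeurIPS*, 2019.

Duchi, J. C., Bartlett, P. L., and Wainwright, M. J. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 22, 2012.

Ghorbani, A., Abid, A., and Zou, J. Interpretation of neural networks is fragile. *AAAI*, 2019.

Kumar, A., Levine, A., Goldstein, T., and Feizi, S. Curse of dimensionality on randomized smoothing for certifiable robustness. arXiv:2002.03239, 2020.

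Lin, C., Covert, I., and Lee, S.-I. On the robustness of removal-based feature attributions. arXiv:2306.07462, 2023.

Smilkov, D., Thorat, N., Kim, B., Viégas, F., and Wattenberg, M. SmoothGrad: removing noise by adding noise. arXiv:1706.03825, 2017.

Tan, Z. and Tian, Y. Robust explanation for free or at the cost of faithfulness. *ICML*, 2023.

Wang, Z., Wang, H., Ramkumar, S., Mardziel, P., Fredrikson, M., and Datta, A. Smoothed geometry for robust attribution. *NeurIPS*, 2020.

Yang, G., Duan, T., Hu, J. E., Salman, H., Razenshteyn, I., and Li, J. Randomized smoothing of all shapes and sizes. arXiv:2002.08118, 2020.

Yousefian, F., Nedić, A., and Shanbhag, U. V. Distributed adaptive steplength stochastic approximation schemes for Cartesian stochastic variational inequality problems. arXiv:1301.1711, 2013.

## A. Proofs

### A.1. A Splitting Lemma

For upper bounds we may assume that $f$ is smooth and bounded, that all its derivatives are bounded, and that $\|\nabla f\|\le1$. Indeed, clip $f$ and then mollify it. At each step the gradients converge almost everywhere, so the explanations converge pointwise by dominated convergence.

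The Gaussian analysis uses Stein's integration by parts. We integrate by parts on only a portion of the noise. A *splitting* of $\rho$ is a random triple $(Z,a,A)$ with $Z\sim\rho$, $0\le a\le1$ and $A$ bounded, such that
$$\mathbb E[a\,g'(Z)]=\mathbb E[A\,g(Z)] \tag{3}$$
for every bounded $g$ with bounded continuous derivative. Taking $g=1$ gives $\mathbb EA=0$. Put $b=1-a$.

Each coordinate $i$ receives an independent copy of these variables, marked by the subscript $i$. For unit vectors $\mathbf u,\mathbf v$ and multipliers $\alpha,\beta$ attached to the coordinates in this way, define
$$Q(\alpha,\beta)=\sum_{i\ne j}v_iu_j\,\mathbb E[\alpha_i\beta_j\,\partial_i\partial_jf].$$
Here and in the upper bound proofs below, $f$ and its derivatives are evaluated at $\mathbf x+\mathbf Z$. Let $P$ be the supremum of $|Q(a,a)|$ over $f,\mathbf x,\mathbf u,\mathbf v$.

**Lemma A.1.** *For every splitting and every $\delta>0$,*
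$$K_d(\rho,\delta)\le P+\max\{V,\|A\|_1\}+\|A\|_2\|b\|_2+\|b\|_2\min\{V\sqrt d,\,2/\delta\}.$$

*Proof.* Apply (3) in coordinate $i$. The Cauchy–Schwarz inequality, independence and $\mathbb EA=0$ give
$$|Q(a,b)|=\Big|\mathbb E\sum_j\partial_jf\cdot u_jb_j\sum_{i\ne j}v_iA_i\Big|\le\|A\|_2\|b\|_2 .$$
Next, $G_j=\sum_{i\ne j}v_ib_i\partial_if$ satisfies $|G_j|\le(\sum_{i\ne j}v_i^2b_i^2)^{1/2}$, and this bound does not involve coordinate $j$. Applying (1) in that coordinate gives
$$|Q(b,1)|=\Big|\sum_ju_j\,\mathbb E\,\partial_jG_j\Big|\le V\sqrt d\,\|b\|_2 .$$
The Jacobian of $\phi$ satisfies
$$\mathbf v^\top D\phi\,\mathbf u=\sum_iv_iu_i\,\mathbb E\,\partial_i^2f+Q(a,a)+Q(a,b)+Q(b,1).$$
The first sum is at most $V$ in absolute value by (1). This proves the bound with $V\sqrt d$.

For the other bound, set $\phi^a_i(\mathbf x)=\mathbb E[a_i\partial_if]$. Then
$$\mathbf v^\top D\phi^a\,\mathbf u=\sum_iv_iu_i\,\mathbb E[A_i\partial_if]+Q(a,a)+Q(a,b),$$
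so $\phi^a$ is $(\|A\|_1+P+\|A\|_2\|b\|_2)$-Lipschitz. At every input,
$$|\langle\mathbf v,\phi-\phi^a\rangle|\le\mathbb E\Big(\sum_iv_i^2b_i^2\Big)^{1/2}\le\|b\|_2 .$$
The remainder $\phi-\phi^a$ therefore adds at most $2\|b\|_2/\delta$ to the difference quotient. ∎

### A.2. Proof of Theorem 4.1

By rescaling, assume $V=1$. Put $\varepsilon=1/m$.

**Step 1: the splitting.** We use the one-dimensional coarea formula (Ambrosio et al., 2000). For almost every $t>0$, the set $\{\rho>t\}$ is, up to a null set, a union of finitely many separated bounded intervals. Their number $N(t)$ satisfies $\int_0^\infty2N(t)\,dt=V$.

Choose a level $t$ and one of its intervals $[c-\ell,c+\ell]$ with weight $2\ell\,dt$. These weights have total mass $\int\rho=1$. If $U$ is independent and uniform on $[-1,1]$, then
$$Z=c+\ell U\sim\rho,\qquad\mathbb E[1/\ell]=\int_0^\infty2N(t)\,dt=1 .$$
Define
$$a=\min\{1,\ \ell(1-|U|)/\varepsilon\},\qquad A=\varepsilon^{-1}\operatorname{sign}(U)\,\mathbb 1\{\ell(1-|U|)<\varepsilon\}.$$
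Given $(c,\ell)$, the variable $a$ is a Lipschitz function of $Z$ that vanishes at both endpoints and has derivative $-A$. So (3) holds, even conditionally on $(c,\ell)$.

The event in the definition of $A$ has conditional probability at most $\varepsilon/\ell$. Hence $\|A\|_1\le1$, $\|A\|_2^2\le1/\varepsilon$ and $\|b\|_2^2\le\varepsilon$. Since $\min\{\sqrt d,2/\delta\}\le2\sqrt m$, Lemma A.1 gives
$$K_d(\rho,\delta)\le P+4 . \tag{4}$$

**Step 2: reduction to two coordinates.** Let $\omega_k=(k-\frac12)\pi$ and $\lambda_k(\ell)=\omega_k^2/\ell^2$ for $k\ge1$. Put
$$s_k(U)=\sqrt2\sin(\omega_kU),\qquad \tilde s_k(U)=\sqrt2\cos(\omega_kU).$$
The $s_k$ form an orthonormal basis of the odd functions of $U$. The $\tilde s_k$ are orthonormal and vanish at $\pm1$. Expand $A=\sum_k\gamma_k(\ell)s_k(U)$.

Let $\mathbb E'$ denote expectation conditional on all the intervals. For $i\ne j$, put $\hat f_{ik,jl}=\mathbb E'[f\,s_k(U_i)s_l(U_j)]$. Integration by parts gives
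$$\sqrt{\lambda_k(\ell_i)}\,\hat f_{ik,jl}=\mathbb E'[\partial_if\ \tilde s_k(U_i)s_l(U_j)].$$
For fixed $i$, the functions $\tilde s_k(U_i)s_l(U_j)$ are orthonormal as $j\neq i$, $k$ and $l$ vary. Bessel's inequality, summed over $i$, gives
$$\sum_{i<j}\sum_{k,l}\big(\lambda_k(\ell_i)+\lambda_l(\ell_j)\big)\hat f_{ik,jl}^2\le\mathbb E'\|\nabla f\|^2\le1 .$$
Applying (3) twice,
$$Q(a,a)=\mathbb E\sum_{i<j}(v_iu_j+v_ju_i)\sum_{k,l}\gamma_k(\ell_i)\gamma_l(\ell_j)\hat f_{ik,jl}.$$
Since $\sum_{i<j}(v_iu_j+v_ju_i)^2\le2$, Cauchy–Schwarz yields
$$P^2\le2\,\mathbb E\sum_{k,l}\frac{\gamma_k(\ell)^2\gamma_l(\ell')^2}{\lambda_k(\ell)+\lambda_l(\ell')}=2\int_0^\infty\Theta(t)^2\,dt, \tag{5}$$
where $\ell'$ is an independent copy of $\ell$ and $\Theta(t)=\mathbb E\sum_k\gamma_k(\ell)^2e^{-t\lambda_k(\ell)}$.

**Step 3: three bounds on $\Theta$.** First, $\Theta(t)\le\|A\|_2^2\le1/\varepsilon$.

Second, $|\gamma_k(\ell)|\le\sqrt2\,\mathbb E'|A|\le\sqrt2/\ell$. Poisson summation gives
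$$\sum_{k\ge1}e^{-t\omega_k^2/\ell^2}=\frac{\ell}{2\sqrt{\pi t}}\sum_{q\in\mathbb Z}(-1)^qe^{-q^2\ell^2/t}\le\frac{\ell}{2\sqrt{\pi t}}.$$
Hence $\Theta(t)\le\mathbb E[1/\ell]/\sqrt{\pi t}=1/\sqrt{\pi t}$.

Third, the conditional form of (3) gives $\gamma_k(\ell)=\sqrt{\lambda_k(\ell)}\,\mathbb E'[a\,\tilde s_k(U)]$. By Bessel's inequality,
$$\int_0^\infty\Theta(t)\,dt=\mathbb E\sum_k\frac{\gamma_k(\ell)^2}{\lambda_k(\ell)}\le\mathbb Ea^2\le1 .$$

Use the first bound on $[0,\varepsilon^2/\pi]$ and the second on $[\varepsilon^2/\pi,1/\pi]$. On $[1/\pi,\infty)$ we have $\Theta\le1$, so the third bound applies to $\Theta^2$. This gives
$$\int_0^\infty\Theta(t)^2\,dt\le\frac1\pi+\frac2\pi\log m+1 .$$
By (5), $P\le2\sqrt{\log m/\pi}+2$, and (4) gives the bound on $K_d(\rho,\delta)$. The bound on $K_d(\rho)$ follows by subdividing segments. ∎

### A.3. Proof of Theorem 4.3

Let $n=\lfloor\log_2d\rfloor$, $J^2=V^2+\sum_{j\le n}\eta_j^2$ and $\bar p=\min\{p,1-p\}$.

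For a log-concave density, $I$ is positive and concave on $(0,1)$ (Bobkov, 1996). Hence $I(p)/p$ is nonincreasing and $I(p)/(1-p)$ is nondecreasing. It follows that $|I'(p)|\le I(p)/\bar p$ almost everywhere. It also follows that $I$ varies by at most a factor of two on each interval $[2^{-j-1},2^{-j}]$ with $j\ge1$, and on its mirror image. Finally, $\sup I=V/2$.

**Upper bound.** For $1\le k\le n$, let $\chi_k(p)=\min\{1,(2^{k+1}\bar p-1)_+\}$, and let $\chi_0=0$. Put
$$a^{(k)}=\chi_k(F(Z)),\qquad A^{(k)}=-(\chi_kI)'(F(Z)).$$
The function $\chi_k(F)\rho=(\chi_kI)\circ F$ is Lipschitz with compact support. Integration by parts shows that each $(Z,a^{(k)},A^{(k)})$ is a splitting.

We have $\|A^{(k)}\|_1\le\sup I\int|\chi_k'|+\int|I'|\le2V$. Also $|(\chi_kI)'(p)|\le3I(p)/\bar p$, and this derivative vanishes for $\bar p<2^{-k-1}$. Integrating over dyadic intervals gives
$$\|A^{(k)}\|_2^2\le C\sum_{j\le k}2^j\eta_j^2 . \tag{6}$$
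Apply Lemma A.1 with $a=a^{(n)}$. Since $\|b\|_2^2\le2^{1-n}\le4/d$, every term other than $P$ is at most $CJ$.

To bound $P$, let $\Delta^{(k)}=a^{(k)}-a^{(k-1)}$. These variables are nonnegative, their sum is at most one, and $\mathbb E\Delta^{(k)}\le2^{2-k}$. Telescoping gives
$$Q(a,a)=\sum_kQ(\Delta^{(k)},a^{(k)})+\sum_kQ(a^{(k-1)},\Delta^{(k)}).$$
By (3), the first sum equals
$$\mathbb E\sum_i\partial_if\cdot v_i\sum_k\Delta_i^{(k)}\sum_{j\ne i}u_jA_j^{(k)}.$$
Apply Cauchy–Schwarz, then the inequality $(\sum_k\Delta^{(k)}y_k)^2\le\sum_k\Delta^{(k)}y_k^2$, and then independence. The square of the first sum is at most
$$\sum_{k\le n}\mathbb E\Delta^{(k)}\,\|A^{(k)}\|_2^2\le C\sum_{k\le n}\sum_{j\le k}2^{j-k}\eta_j^2\le CJ^2,$$
where we used (6). The second sum is bounded in the same way with the two coordinates exchanged. Thus $K_d(\rho)\le CJ$.

**Lower bound.** The convex model $|x_1|$ gives $K_d(\rho)\ge2\sup I=V$. This settles $d\le3$, so assume $d\ge4$. Write $\tilde I(p)=I(1-p)$. For $k\in\{1,2,4,\dots,2^{n-1}\}$, put $p=k/d$ and $c_k=\tilde I(p)$. We first show that
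$$\operatorname{Var}T_k(\mathbf Z)\le20\,kp^2/c_k^2 . \tag{7}$$

As in Boucheron & Thomas (2012), represent the sample through independent standard exponentials $X_i$. That is, write $Z_i=F^{-1}(1-U_i)$ with $U_i=e^{-X_i}$. Then $dZ_i/dX_i=U_i/\tilde I(U_i)$, which is nondecreasing in $U_i$.

The exponential Poincaré inequality states that $\operatorname{Var}h(\mathbf X)\le4\,\mathbb E\|\nabla h(\mathbf X)\|^2$ for square-integrable, locally Lipschitz $h$ (Bobkov & Ledoux, 1997). The $k$ largest $Z_i$ correspond to the $k$ smallest $U_i$. With $U_{(k)}$ the $k$-th smallest,
$$\operatorname{Var}T_k(\mathbf Z)\le4k\,\mathbb E\big[(U_{(k)}/\tilde I(U_{(k)}))^2\big].$$
By concavity, $q/\tilde I(q)\le c_k^{-1}\max\{p,\ (1-p)q/(1-q)\}$ for all $q\in(0,1)$. Since $U_{(k)}\sim\mathrm{Beta}(k,d+1-k)$ and $d-k\ge2$,
$$\mathbb E\Big[\Big(\frac{U_{(k)}}{1-U_{(k)}}\Big)^2\Big]=\frac{k(k+1)}{(d-k)(d-k-1)}\le\frac{4p^2}{(1-p)^2}.$$
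Bounding the squared maximum by the sum of the two squares proves (7).

Now take the model (2) with $h_k=9k^{3/2}/(dc_k)$. It is convex, because $T_k$ is convex and $\psi$ is convex and nondecreasing. Almost everywhere its gradient is $\sum_kc_k\psi'(\cdot)\,\mathbf t_k$, where $\mathbf t_k$ is the indicator vector of the $k$ largest coordinates divided by $\sqrt k$. Since $\langle\mathbf t_{2^i},\mathbf t_{2^j}\rangle=2^{-|i-j|/2}$ and $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$,
$$\operatorname{Lip}(f)^2\le6\sum_kc_k^2 .$$

Let $\mathbf u=(1,\dots,1)/\sqrt d$. Then $T_k(\mathbf x+s\mathbf u)=T_k(\mathbf x)+sk/\sqrt d$, so
$$\langle\mathbf u,\phi(s\mathbf u)\rangle=\sum_kc_k\sqrt{\frac kd}\ \mathbb E\,\psi'\Big(\frac{T_k(\mathbf Z)-\mathbb ET_k(\mathbf Z)+sk/\sqrt d}{h_k}\Big).$$
By (7) and Chebyshev's inequality, at $s=0$ each argument of $\psi'$ lies in $(-1,1)$ with probability at least $3/4$. There $\psi''=1/2$, and $\psi'$ is nondecreasing everywhere. Fatou's lemma gives
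$$\liminf_{s\downarrow0}\frac{\langle\mathbf u,\phi(s\mathbf u)-\phi(\mathbf 0)\rangle}{s}\ge\frac38\sum_k\frac{c_kk^{3/2}}{dh_k}=\frac1{24}\sum_kc_k^2 .$$
Therefore $K_d(\rho)\ge\frac1{60}(\sum_kc_k^2)^{1/2}$.

For $k=2^{n-j}$ we have $k/d\in(2^{-j-1},2^{-j}]$, so $c_k\ge\frac12I(1-2^{-j})$. Reflecting the noise and the model gives the same bound with $I(2^{-j})$. Together with $K_d(\rho)\ge V$, these bounds give $K_d(\rho)\ge J/C$, using only convex models. ∎

### A.4. Proof of Theorem 5.1

The upper bound is Theorem 4.1. For the lower bound, rescale so that $r=1$. We may assume that $m$ exceeds a large absolute constant, since otherwise the claim holds by enlarging $C$. Put $N=d+1$ and $\mathbf u=(1,\dots,1)/\sqrt d$.

Sorting is 1-Lipschitz by the rearrangement inequality, and $(\mathbf x+s\mathbf u)^\uparrow=\mathbf x^\uparrow+s\mathbf u$. This lets us work with the centered sorted noise $\mathbf Y=\mathbf Z^\uparrow-\mathbb E\mathbf Z^\uparrow$.

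**Step 1: the sorted noise.** Let $X_1,\dots,X_N$ be independent standard exponentials with sum $S$, and let $\xi_j=X_j-1$. The standard representation of uniform order statistics is $Z^\uparrow_k=2(X_1+\dots+X_k)/S-1$, with mean $2k/N-1$. Hence
$$\mathbf Y=\frac NS\,B\boldsymbol\xi,\qquad B_{kj}=\frac2N\Big(\mathbb 1\{j\le k\}-\frac kN\Big).$$
The matrix $\Sigma=BB^\top$ has entries $4N^{-2}(\min\{k,l\}-kl/N)$. This is $4N^{-2}$ times the inverse of the $d\times d$ tridiagonal matrix with $2$ on the diagonal and $-1$ next to it. With $\theta_k=k\pi/(2N)$, its orthonormal eigenvectors and its eigenvalues are
$$\mathbf w_k=\sqrt{2/N}\,\big(\sin2j\theta_k\big)_{j=1}^d,\qquad\nu_k=\frac1{N^2\sin^2\theta_k},\qquad1\le k\le d.$$
For odd $k$, summing the sines gives $\hat u_k:=\langle\mathbf u,\mathbf w_k\rangle=\sqrt{2/(Nd)}\,\cot\theta_k$. So, uniformly over odd $k\le d$,
$$k\hat u_k=\frac{2\sqrt2}{\pi}+\mathcal O(k/d),\qquad k^2\nu_k=\frac4{\pi^2}+\mathcal O(k/d),\qquad k^2\nu_k\le1 . \tag{8}$$

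**Step 2: a quadratic form.** From now on, $k$ and $l$ range over the odd integers in $[1,m]$. Define
$$M=\sum_{k,l}\frac{kl}{k^2+l^2}\,\mathbf w_k\mathbf w_l^\top .$$
This matrix is positive semidefinite, because $kl/(k^2+l^2)=\int_0^\infty ke^{-tk^2}\,le^{-tl^2}\,dt$. Comparison with integrals gives
$$H:=\sum_{k,l}\frac1{k^2+l^2}=\frac\pi8\log m+\mathcal O(1),\qquad\sum_l\frac k{k^2+l^2}\le\frac\pi2 . \tag{9}$$
The second estimate shows that $\sum_{k,l}\frac{k+l}{d(k^2+l^2)}=\mathcal O(m/d)=\mathcal O(1)$, which controls the errors from (8). Hence
$$\mathbf u^\top M\mathbf u=\sum_{k,l}\frac{(k\hat u_k)(l\hat u_l)}{k^2+l^2}=\frac8{\pi^2}H+\mathcal O(1)=\frac{\log m}{\pi}+\mathcal O(1). \tag{10}$$
By symmetry, $\sum_{k,l}k^2/(k^2+l^2)^2=H/2$. So the Frobenius norm $\tau=\|MB\|_F$ satisfies
$$\tau^2=\sum_{k,l}\frac{k^2\,l^2\nu_l}{(k^2+l^2)^2}=\frac2{\pi^2}H+\mathcal O(1)=\frac{\log m}{4\pi}+\mathcal O(1). \tag{11}$$

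We need two further bounds. In the eigenbasis, the nonzero entries of $M\Sigma^{1/2}$ are positive and at most $k/(k^2+l^2)\le2/(k+l)$. Hilbert's inequality says that the matrix $(1/(k+l))$ has operator norm at most $\pi$. Thus $\|MB\|_{\rm op}=\|M\Sigma^{1/2}\|_{\rm op}\le2\pi$.

Also, by (8) and (9), $M\mathbf u$ has at most $m$ nonzero coefficients in the eigenbasis, each of size $\mathcal O(1)$. Since $\delta\le m^{-1/2}$, we get $\delta\|M\mathbf u\|=\mathcal O(1)$.

**Step 3: concentration.** Let $G=(MB)^\top MB$. The $\xi_j$ are independent with mean $0$, variance $1$ and fourth moment $9$. So $\mathbb E\|MB\boldsymbol\xi\|^2=\tau^2$ and
$$\operatorname{Var}\|MB\boldsymbol\xi\|^2=6\sum_jG_{jj}^2+2\|G\|_F^2\le8\|MB\|_{\rm op}^2\,\tau^2\le C\tau^2 .$$
Put $t=\tau^{1/3}$, so that $1\le t\le\tau$. Chebyshev's inequality gives
$$\mathbb P(\|MB\boldsymbol\xi\|>\tau+t)\le\frac C{t^2},\qquad\mathbb P\Big(\frac NS>1+\frac t\tau\Big)\le\frac{4\tau^2}{Nt^2}\le\frac C{t^2}.$$
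Outside these two events, $\|M\mathbf Y\|\le\tau+3t$. Set
$$\Lambda=\tau+3t+\delta\|M\mathbf u\|=\tau+\mathcal O(t).$$
Then, with probability at least $1-C/t^2$,
$$\|M(\mathbf Y+s\mathbf u)\|\le\Lambda\quad\text{for all }s\in[0,\delta]. \tag{12}$$

**Step 4: the model.** Let $q(\mathbf y)=\frac12\mathbf y^\top M\mathbf y$. Take its usual Lipschitz envelope $g$, and define $f$ by
$$g(\mathbf y)=\inf_{\mathbf z}\{q(\mathbf z)+\Lambda\|\mathbf y-\mathbf z\|\},\qquad f(\mathbf x)=\frac1\Lambda\,g(\mathbf x^\uparrow-\mathbb E\mathbf Z^\uparrow).$$
The function $g$ is convex and $\Lambda$-Lipschitz, so $f$ is 1-Lipschitz. If $\|M\mathbf y\|\le\Lambda$, convexity of $q$ gives $q(\mathbf z)\ge q(\mathbf y)-\Lambda\|\mathbf y-\mathbf z\|$ for all $\mathbf z$, and hence $g(\mathbf y)=q(\mathbf y)$.

Almost surely, $f$ is differentiable at both $\mathbf Z$ and $\mathbf Z+\delta\mathbf u$. The function $s\mapsto f(\mathbf Z+s\mathbf u)=g(\mathbf Y+s\mathbf u)/\Lambda$ is convex, so
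$$\langle\mathbf u,\nabla f(\mathbf Z+\delta\mathbf u)-\nabla f(\mathbf Z)\rangle\ge0 .$$
On the event (12), this function of $s$ equals $q(\mathbf Y+s\mathbf u)/\Lambda$ on $[0,\delta]$. The inner product is then exactly $\delta\,\mathbf u^\top M\mathbf u/\Lambda$.

By (10) and (11), $\mathbf u^\top M\mathbf u=4\tau^2+\mathcal O(1)$. Taking expectations,
$$\frac{\|\phi(\delta\mathbf u)-\phi(\mathbf 0)\|}{\delta}\ge\Big(1-\frac C{t^2}\Big)\frac{4\tau^2-\mathcal O(1)}{\tau+\mathcal O(t)}=4\tau-\mathcal O(\tau^{1/3}).$$
By (11), the right side is $2\sqrt{\log m/\pi}-\mathcal O((\log m)^{1/6})$. Choosing $\delta=r/\sqrt d$ gives the statement about $K_d(\rho)$. ∎

### A.5. Proof of Proposition 4.2

Let $\mathbf Z=(s,\mathbf y,\mathbf z)$ be uniform on the convex body
$$\Omega=\{(s,\mathbf y,\mathbf z)\in\mathbb R\times\mathbb R^n\times\mathbb R^n:\ \|\mathbf y\|^2\le n+2\sqrt n\,s,\ \ \|\mathbf z\|^2\le n-2\sqrt n\,s\}.$$
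The density of $s$ is proportional to $(1-4s^2/n)_+^{n/2}$, so $s$ has mean zero and variance $n/(4(n+3))$. Given $s$, the vectors $\mathbf y$ and $\mathbf z$ are independent and uniform on centered balls. Each of their coordinates therefore has variance $n/(n+2)$, and all cross-covariances vanish. This proves the covariance bounds.

Let $f$ be the distance to $\Omega$. It is convex and 1-Lipschitz, and $\phi(\mathbf 0)=\mathbf 0$. Put $\delta=2/\sqrt n$ and $\mathbf Z'=\mathbf Z-\delta\mathbf e_1$.

The convex function $\Gamma(s,\mathbf y,\mathbf z)=\|\mathbf y\|^2-n-2\sqrt n\,s$ is nonpositive on $\Omega$. Since $\|\mathbf y\|^2\le2n$ on $\Omega$, we have $\|\nabla\Gamma(\mathbf Z')\|\le2\sqrt{3n}$. Convexity then gives $f(\mathbf Z')\ge\Gamma(\mathbf Z')/(2\sqrt{3n})$. Moreover,
$$\mathbb E\,\Gamma(\mathbf Z')=\frac{n^2}{n+2}-n+4\ge2,$$
so $\mathbb Ef(\mathbf Z')\ge1/\sqrt{3n}$.

Finally, $f(\mathbf Z)=0$ and $f$ is convex, so
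$$\langle-\mathbf e_1,\phi(-\delta\mathbf e_1)\rangle\ge\frac{\mathbb Ef(\mathbf Z')}{\delta}\ge\frac1{2\sqrt3}.$$
Dividing by $\delta$ shows that the Lipschitz constant of $\phi$ is at least $\sqrt n/(4\sqrt3)\ge\sqrt n/7$. ∎
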